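# Finite Nested Mixtures of Any Depth Are Learnable in Polynomial Time When No Type Is Rare

Claude

*Autonomous unpublished manuscript*

In a nested mixture, each unit has a latent type that governs the types of the units it contains, down to the level of the observations. We show that the joint law of the observations can be estimated in total variation by an algorithm whose cost is one fixed polynomial, whatever the number of levels. We assume a known balanced design with at least two subunits per unit, at most $K$ types per level, and marginal probability at least $\tau$ for every type that occurs. For records of $N$ outcomes taking $m$ values, error $\epsilon$ is reached with sample size and arithmetic cost polynomial in $N,K,m,1/\tau$, and $1/\epsilon$. No separation, rank, or identifiability condition is needed. The estimate can be evaluated and simulated, but need not itself be a nested mixture. The method combines a spectral recursion with a Kalman correction that keeps errors from compounding across levels. We apply it to normal mixture outcomes and, when types are separated, to clustering at every level.

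KEY WORDS: Clustering; Computational complexity; Kalman filter; Latent tree model; Nested Dirichlet process; Spectral method.

## 1. INTRODUCTION

The nested Dirichlet process (NDP) of Rodríguez, Dunson, and Gelfand (2008) groups centers by their whole outcome distributions while also grouping the subjects inside them. In their rejoinder, those authors iterated the construction so that states, hospitals, and patients are all clustered. James (2008) proposed letting different clusters share atoms, an idea developed by Denti, Camerlenghi, Guindani, and Mira (2023) and Lijoi, Prünster, and Rebaudo (2023). After truncation, these models have the form of multilevel latent class models (Vermunt 2003). They are fitted by Gibbs sampling, EM, or variational methods, which come with no general bound on the time needed for an accurate fit.

One line of theory seeks the mixture components themselves. With a single latent level, this can require $2K-1$ observations per center and a number of centers exponential in $K$ (Rabani, Schulman, and Swamy 2014; Vandermeulen and Scott 2019; Fan and Li 2023). Prediction needs only the law of the observations, to which these lower bounds do not apply.

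A second line estimates that law for general latent trees. Trees with two states are learnable in polynomial time (Cryan, Goldberg, and Goldberg 2001). With more states, the known spectral algorithms need determinants or singular values bounded away from zero (Mossel and Roch 2006; Parikh, Song, and Xing 2011; Hsu, Kakade, and Zhang 2012). Some condition appears unavoidable, because the unrestricted problem contains learning parities with noise (Mossel and Roch 2006). For hidden Markov chains, Liu and Moitra (2025) removed the condition by letting the learner sample continuations of histories of its own choosing.

Neither assumption suits a multicenter study. The data are observational, and the types of interest often have similar distributions, which makes the relevant matrices nearly singular. What a nested design does supply is replication: two hospitals in a state are conditionally independent copies of each other. We show that this can replace the singular value conditions at any depth, provided that no type is rare. We know of no earlier polynomial guarantee of this kind for unbounded depth.

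Section 2 reviews latent trees, and Section 3 states the main results. Section 4 gives the algorithm, Section 5 gives three applications, and Section 6 discusses limitations. The longer proofs are in the appendixes.

## 2. LATENT TREE MODELS

Consider a rooted tree with $N\ge2$ leaves in which every internal node has two or three children. Each internal node $a$ has a hidden state $\zeta_a\in\{1,\dots,K\}$, and each leaf has an observed state in $\{1,\dots,m\}$. The states form a Markov chain on the tree, with an arbitrary transition matrix $W_a$ on the edge entering $a$. A *record* is the vector $x$ of leaf states, and $P$ is its law.

Write $d\preceq a$ if $d$ is $a$ or a descendant of $a$. Let $x_a$ be the part of $x$ below $a$, and let $P_a$ be its law. Let $\xi_a$ be the state of the parent of $a$. At the root we put $\xi_a\equiv1$ and let $W_a(1,\cdot)$ be the law of $\zeta_a$. Define
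$$\pi_{ak}=\mathbb P(\xi_a=k),\qquad G_{ak}(x_a)=\mathbb P(x_a\mid\xi_a=k),\qquad v_a(x_a)=\big(\sqrt{\pi_{ak}}\,G_{ak}(x_a)\big)_{k\le K}.$$
Entries indexed by states of probability zero are always set to zero. Vector norms $|\cdot|$ are Euclidean, and unmarked matrix norms are operator norms.

If $a$ has $r$ children, the sum-product recursion reads
$$v_a=C_a\bigotimes_c v_c, \tag{1}$$
where $c$ runs over the children. The $K\times K^r$ matrix $C_a$ has entry $\sqrt{\pi_{ak}}\,W_a(k,j)\,\mathbb P(\zeta_a=j)^{-r/2}$ in row $k$ and column $(j,\dots,j)$, and zeros elsewhere. For a leaf, let $C_a$ be the $K\times m$ matrix with columns $v_a(1),\dots,v_a(m)$.

We use (1) in normalized form. Put $w_a=v_a/|v_a|$. Let $y_a=\bigotimes_cw_c$ at an internal node, and let $y_a$ be the indicator vector of $x_a$ at a leaf. Whenever $P(x)>0$,
$$g_a:=C_ay_a,\qquad w_a=g_a/|g_a|,\qquad P(x)=\prod_a|g_a|. \tag{2}$$
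The product telescopes to the value of $|v_a|$ at the root, which is $P(x)$.

## 3. LEARNING NESTED MIXTURES

### 3.1 Definition and Main Result

A balanced design of depth $D$ is given by integers $n_1,\dots,n_D\ge2$. A record is one unit of level 1. Each unit of level $\ell$ contains $n_\ell$ units of level $\ell+1$. The $N=n_1\cdots n_D$ units of level $D+1$ are the observations, listed in lexicographic order.

In a *nested mixture*, each unit of level $\ell\le D$ has one of $K$ types. Given that its type is $k$, its subunits draw their types independently from a distribution that depends only on $(\ell,k)$. For $\ell=D$ these draws are the outcomes, with values in $\{1,\dots,m\}$. The distributions are unknown and arbitrary. They have disjoint supports over the next level's types in an iterated truncated NDP, and overlapping supports in models with shared atoms.

We count real arithmetic operations, comparisons, square roots, and uniform random draws. An eigendecomposition is charged a cost polynomial in its dimension.

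**Theorem 1.** *There are an absolute constant $c$ and an algorithm with the following property. Consider a nested mixture on a balanced design in which, at every level, each type has marginal probability zero or at least $\tau$. Given the design, $K$, $m$, $\tau$, and $\epsilon\in(0,1)$, the algorithm uses at most*
$$\big(2NKm/(\tau\epsilon)\big)^{c}$$
*independent records and operations. With probability at least $1-\epsilon$, it returns a distribution $\hat P$ with $\|\hat P-P\|_1\le\epsilon$. Each conditional probability $\hat P(x_i\mid x_1,\dots,x_{i-1})$ can be computed within the same bound.*

The exponent does not depend on $D$ or $K$. The types may be linearly dependent, arbitrarily close to one another, or unidentifiable.

### 3.2 A Formulation in Terms of Twins

In the model of Section 2, a *twin pair at $a$* is a draw from
$$\sum_k\pi_{ak}\,G_{ak}\otimes G_{ak}.$$
At the root, this is a pair of independent records.

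**Theorem 2.** *The conclusion of Theorem 1 holds for every latent tree model of Section 2, provided that the tree is known, each hidden state has marginal probability zero or at least $\tau$, and independent twin pairs are available at every node. The number of twin pairs used obeys the same bound.*

To deduce Theorem 1, divide the $n$ subunits of each unit into two groups of size $\lfloor n/2\rfloor$, plus a singleton if $n$ is odd. Keep splitting groups in two until only single subunits remain. Each group of two or more subunits becomes a node whose state copies the type of the enclosing unit. Every nonroot node of the resulting tree consists of at most $\lfloor n/2\rfloor$ subunits of one unit. Two disjoint sets of that many subunits form a twin pair, so each record supplies twins at every node.

### 3.3 Comparing the Method With Other Spectral Methods

Spectral methods estimate $C_a$, up to changes of basis, from moments of test functions. The moments say little about the action of $C_a$ on directions with small singular values, which we call *weak*. Ignoring those directions costs little when the input to $C_a$ is exact. However, errors from lower nodes also have weak components, and a truncated $C_a$ can magnify them. A polynomial loss at each level gives an exponent that grows with depth. Li and Liu (2022) and Diakonikolas and Kane (2024) control repeated low-rank projections of moment tensors by working in one fixed product inner product. No such inner product is evident here, since the natural weight $1/P_a$ changes at every node.

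We instead treat the action on weak directions as a free parameter and choose it separately for each record, by the gain formula of Kalman (1960). The true matrices are, up to a small error, one admissible choice. They are stable because they compute probabilities. The optimal gain is therefore also stable, although the true matrices are never identified. Stability then lets us express the remaining error through bounded test functions, which are added to the list of moments.

Several other ingredients have precedents. Second moments of replicates were used by Rabani et al. (2014). Enlarging a list of tests until it stabilizes goes back to Angluin (1987). Our bound on the number of enlargements is the determinant argument familiar from linear bandits (Abbasi-Yadkori, Pál, and Szepesvári 2011). Predictors that are accurate unless they abstain were formalized by Li, Littman, and Walsh (2008). Closest in spirit are the query algorithms of Liu and Moitra (2025) and Golowich, Liu, and Shetty (2025), which limit error growth by solving convex programs separately for each string.

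## 4. COMPUTATION

Let $c_0$ and $c_1$ be large absolute integers, fixed in Appendix B. Let $\Lambda$ be the least integer exceeding $10\max(N,K,m,1/\tau,1/\epsilon,c_0)$, and set
$$\gamma=\Lambda^{-3},\qquad s=\Lambda^{-c_0},\qquad\theta=\sqrt s,\qquad R=\Lambda^4,\qquad J_0=s^{-10}.$$
We write $X\lesssim\delta$, or $X=O_*(\delta)$, if the norm of $X$ is at most $\Lambda^{b}\delta$ for an absolute constant $b$ *that does not depend on $c_0$*.

We first smooth the data. Replace each outcome, independently with probability $\gamma$, by a uniform one. Then cut each edge independently with probability $\gamma$, and fill the leaves of the resulting components from separate independent records. This replaces $W_a(k,\cdot)$ by a mixture of itself and the marginal law of the state at $a$, and leaves the hidden marginals unchanged. For twins, treat the two copies of $a$ as children of a common parent, and fill that parent's component from an original twin pair.

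Smoothing changes $P$ by at most $6N\gamma$ in $L_1$. From now on all notation refers to the smoothed model, in which
$$G_{ak}\ge\gamma P_a\ \text{ whenever }\pi_{ak}>0,\qquad P_a\ge\gamma/m\ \text{ at leaves}. \tag{3}$$

Round $i=1,\dots,R$ creates a vector-valued test $t_a^{(i)}(x_a)$ at each node, with $|t_a^{(i)}|\le1$. It uses fresh data and has four steps.

**Step 1. Estimate moments.** Stack the earlier tests as $\Psi_a=R^{-1/2}(t_a^{(1)},\dots,t_a^{(i-1)})$, with $\Psi_a=0$ in the first round. Let $\Psi_a^\otimes=\bigotimes_c\Psi_c$ at internal nodes and $\Psi_a^\otimes=y_a$ at leaves. Put $\phi=(\Psi_a,\Psi_a^\otimes)$, and average $\phi(x_a)\phi(x_a')^\top$ over $J_0$ twin pairs. Take the nearest positive semidefinite matrix of rank at most $K$, in Frobenius norm. Factor it as $\hat Y\hat Y^\top$, where $\hat Y$ has $K$ columns, and call its two row blocks $\hat A_a$ and $\hat B_a$.

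**Step 2. Estimate the recursion.** For each node $c$, fix an orthonormal basis of right singular vectors $u_c$ of $\hat A_c$, and put $\sigma(u_c)=|\hat A_cu_c|$. At an internal node $a$, the products $u=\bigotimes_cu_c$ are right singular vectors of $\hat A_a^\otimes=\bigotimes_c\hat A_c$, with singular values $\sigma(u)=\prod_c\sigma(u_c)$. Call $u$ weak if $\sigma(u)\le s$, and set
$$Z_a=\sum_{u\text{ weak}}uu^\top,\qquad \hat C_a=\sum_{u\text{ not weak}}\sigma(u)^{-2}\,\hat B_a^\top\hat A_a^\otimes uu^\top.$$
At a leaf, set $Z_a=0$ and $\hat C_a=\hat B_a^\top$.

**Step 3. Define the filter.** Given any $x$, proceed from the leaves upward. A node is rejected if one of its children is rejected. Otherwise put $\hat y_a=\bigotimes_c\hat w_c$, or $\hat y_a=y_a$ at a leaf, and reject $a$ if
$$|Z_a\hat y_a|>\theta. \tag{4}$$
If $a$ passes, let $\hat V_c$ be the linear map that sends $h\in\mathbb R^K$ to $\hat y_a$ with the factor $\hat w_c$ replaced by $h$. Let $U(g)=|g|^{-1}(I-gg^\top/|g|^2)$, the derivative of $g\mapsto g/|g|$. Compute
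$$\begin{aligned}
S_a&=\textstyle\sum_c\hat V_c\Sigma_c\hat V_c^\top, & F_a&=-\hat C_aS_aZ_a(I+Z_aS_aZ_a)^{-1},\\
M_a&=\hat C_a+F_aZ_a, & \hat g_a&=M_a\hat y_a,\qquad \hat w_a=\hat g_a/|\hat g_a|,\\
\hat U_a&=U(\hat g_a), & \Sigma_a&=\hat U_a(M_aS_aM_a^\top+F_aF_a^\top)\hat U_a^\top+I.
\end{aligned}\tag{5}$$
Reject $a$ if $\hat g_a=0$, and accept it otherwise. Put $\hat w_a=0$ at rejected nodes. The estimate from this round is $\hat p(x)=\prod_a|\hat g_a|$ if the root is accepted, and zero otherwise.

**Step 4. Create tests.** For a child $c$ of an accepted node $a$, let $\hat T_c=\hat U_aM_a\hat V_c$. For $d\preceq a$, let $\hat\Phi_{ad}$ be the product of these matrices along the path from $a$ down to $d$, with $\hat\Phi_{aa}=I$.

For internal nodes $d\preceq a$, define a vector $H_{ad}(x_a)$ as follows. It is zero unless all children of $a$ are accepted. In that case let $\psi_a=Z_a\hat y_a/|Z_a\hat y_a|$, with $0/0=0$, and put $H_{aa}=(\psi_a,0)$. If $d\preceq c$ for a child $c$ of $a$, put
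$$H_{ad}=(F_d^\top\lambda,\ \lambda),\qquad \lambda^\top=\psi_a^\top\hat V_c\hat\Phi_{cd}\hat U_d .$$

The new test at a node $c$ stacks two kinds of blocks.

* **(a)** The $K$ functions $\operatorname{sgn}(u_c\cdot\hat w_c(x_c))$, where $\operatorname{sgn}0=0$.
* **(b)** If $c$ has parent $d$, one block for every $a\succeq d$ and every weak $u$ at $d$. Write $x_a=(x_c,z)$, and take $z_1,\dots,z_{J_0}$ from fresh records. With $c'$ running over the siblings of $c$, let
$$\omega(z)=\prod_{c'}\big(|u_{c'}\cdot\hat w_{c'}|+\theta\big),\qquad p_j=\omega(z_j)\Big/\sum_{j'}\omega(z_{j'}).$$
The block is $\big(\sqrt{p_j}\,H_{ad}(x_c,z_j)\otimes\hat w_c(x_c)\big)_{j\le J_0}$.

If $t$ denotes the stack, set $t_c^{(i)}=t/\max(\Lambda^{c_1},|t|)$.

After the last round, select the filter that rejects the fewest of $J_0$ fresh records.

A filter uses only its stored matrices $\hat C_a$ and $Z_a$, and never calls a test. Evaluating a test therefore takes polynomially many runs of one filter, with no recursion over rounds. All dimensions and sample sizes are fixed powers of $\Lambda$, and so is the total cost.

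## 5. ILLUSTRATIONS

### 5.1 Clustering at Every Level

Fix a level $\ell$, and let $G_k$ be the law of all the data in one subun of a unit of type $k$ at that level.

**Corollary 1.** *Assume the conditions of Theorem 1. Suppose also that $\sum_x\sqrt{G_k(x)G_l(x)}\le e^{-h}$ for all distinct occurring types at level $\ell$, and that*
$$\lfloor n_\ell/2\rfloor\,h\ge\log(100K^4/\epsilon^2).$$
*Then, with polynomial sample size and cost, one can construct a rule that clusters new units of level $\ell$ by type with expected misassigned fraction at most $\epsilon$.*

The separation concerns the entire joint law of a subunit, so types may have identical low-order marginals. The other levels need not be separated. The scale $1/h$ cannot be improved: even with known parameters, any rule based on the unit's data confuses two equally likely types of affinity $e^{-h}$ with probability at least $e^{-2n_\ell h}/4$, by Le Cam's inequality.

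### 5.2 Normal Mixture Outcomes

**Corollary 2.** *Assume the conditions of Theorem 1, except that each type at level $D$ generates real outcomes from a mixture of at most $L$ normal distributions, with arbitrary weights, means, and positive variances. Then $P$ can be estimated within $\epsilon$ in $L_1$, with probability at least $1-\epsilon$, with sample size and cost polynomial in $N,K,L,1/\tau$, and $1/\epsilon$.*

This covers the truncated NDP mixture of normals without covariates, its iterates, and their versions with shared atoms, conditionally on type probabilities that satisfy the bound $\tau$.

There is also a Bayesian reading. Suppose that a prior gives this class probability at least $1-\delta$, and that the data are drawn from the prior predictive. Since $\mathbb E\|\hat P-P\|_1\le3\epsilon+2\delta$, Jensen's inequality gives
$$\mathbb E\big\|\hat P-\mathbb E(P\mid\text{data})\big\|_1\le3\epsilon+2\delta .$$
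Thus, at the sample size of Corollary 2, the posterior predictive law of a new record is approximated on average in polynomial time.

### 5.3 Hidden Markov Chains With Forks

Theorem 2 also allows depth of order $N$. Consider a possibly inhomogeneous hidden Markov chain whose state probabilities are zero or at least $\tau$. Suppose that, for each $i$, we can observe two conditionally independent copies of $(x_i,\dots,x_N)$ given the hidden state at time $i$. These pairs supply twins at every node of the corresponding tree. The chain is therefore learnable in polynomial time, with no condition on its singular values and no chosen histories.

## 6. DISCUSSION

The replication built into a nested design removes the need for singular value conditions, at a polynomial cost whose degree does not grow with depth.

The result has several limits. The degree is large, and we make no claim about practical performance. The model is assumed to be correct, and the algorithm does not sample the posterior distribution of its parameters. Finally, the cost depends on $1/\tau$. Stick-breaking weights decay geometrically, so for truncated NDPs the bound is informative at logarithmic truncation levels, and the untruncated process is not covered. Whether the dependence on $\tau$ can be removed at unbounded depth remains open.

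## APPENDIX A: STABILITY OF THE EXACT RECURSION

Define $V_c$ like $\hat V_c$, but from the true vectors $w$. For a child $c$ of $a$, put $T_c=U(g_a)C_aV_c$, and let $\Phi_{ad}$ be the product of these matrices along the path from $a$ down to $d$. The tree has at most $2N$ nodes, and its paths have length at most $N$.

**Lemma A.1.** *The following hold for every $x$.*

*(a) $P_a\le|v_a|\le\tau^{-1/2}P_a$, $\ \|C_a\|\lesssim1$, and $1/|g_a|\lesssim1$.*

*(b) If $z$ consists of observations not below $c$, then $\mathbb P(x_c\mid z)=o(z)\cdot v_c(x_c)$ for a vector with $|o(z)|\le\tau^{-1/2}$. Also, $\gamma P_c\le\mathbb P(\cdot\mid z)\le P_c/\tau$.*

*(c) $\|\Phi_{ad}\|\lesssim1$ for all $d\preceq a$.*

*Proof.* (a) The first inequality is Cauchy–Schwarz. The second follows from $\sqrt{\pi_{ak}}\le\tau^{-1/2}\pi_{ak}$. The entries of $C_a$ are at most $\tau^{-3/2}$. At an internal node, (3) gives $P_a\ge\gamma^3\prod_cP_c$, so
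$$|g_a|=|v_a|\Big/\prod_c|v_c|\ge\gamma^3\tau^{3/2}.$$
At a leaf, $|g_a|\ge\gamma/m$.

(b) Take $o_k(z)=\mathbb P(\xi_c=k\mid z)/\sqrt{\pi_{ck}}$, and use $\gamma P_c\le G_{ck}\le P_c/\tau$.

(c) Let $d\ne a$, write $x_a=(x_d,z)$, and define
$$Q_{kj}=\mathbb P(\xi_a=k,\xi_d=j\mid z)\big/\sqrt{\pi_{ak}\pi_{dj}}.$$
Then $\|Q\|\le1/\tau$. With $z$ fixed, applying (1) along the path gives the linear map $\mathbb P(z)Q$ from $v_d$ to $v_a$. The normalized recursion along that path is therefore $h\mapsto Qh/|Qh|$, and $\Phi_{ad}$ is its derivative at $w_d$. Hence $\|\Phi_{ad}\|\le\|Q\|/|Qw_d|$. By (a) and (b),
$$|Qw_d|=\frac{|v_a|}{\mathbb P(z)|v_d|}\ge\sqrt\tau\,\frac{\mathbb P(x_d\mid z)}{P_d(x_d)}\ge\gamma\sqrt\tau.\qquad\square$$

## APPENDIX B: PROOF OF THEOREM 2

### B.1 The Estimated Matrices

In a given round, put $A_a=\sum_{x_a}\Psi_av_a^\top$ and $B_a=\sum_{x_a}\Psi_a^\otimes v_a^\top$. Both have Frobenius norm at most 1. By (1), $B_a=(\bigotimes_cA_c)C_a^\top$ at internal nodes, and $B_a=C_a^\top$ at leaves.

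**Lemma B.1.** *Except with probability $O_*(s^2)$, in every round and at every node there is an orthogonal matrix $O_a$ such that*
$$\|\hat A_a-A_aO_a\|\le s^2,\qquad\|\hat B_a-B_aO_a\|\le s^2 .$$

*Proof.* Let $Y$ stack $A_a$ and $B_a$. Given the earlier rounds, the average in Step 1 has mean $YY^\top$. Its error $\mathcal E$ satisfies $\mathbb E\|\mathcal E\|_F^2\le4/J_0$. The choice of $\hat Y$ gives $\|\hat Y\hat Y^\top-YY^\top\|_F\le2\|\mathcal E\|_F$.

Let $X=(YY^\top)^{1/2}$ and $\hat X=(\hat Y\hat Y^\top)^{1/2}$. Writing $\|\cdot\|_{\rm tr}$ for the trace norm, we have
$$\max_O\operatorname{tr}(\hat Y^\top YO)=\|\hat Y^\top Y\|_{\rm tr}=\|\hat XX\|_{\rm tr}\ge\operatorname{tr}(\hat XX).$$
The inequality of Powers and Størmer (1970) states that $\|\hat X-X\|_F^2\le\|\hat X^2-X^2\|_{\rm tr}$ for positive semidefinite matrices. Since $\hat X^2-X^2$ has rank at most $2K$,
$$\min_O\|\hat Y-YO\|_F^2\le\|\hat X-X\|_F^2\le2\sqrt{2K}\,\|\mathcal E\|_F .$$
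The right side exceeds $s^4$ with probability at most $32Ks^2$. Sum over nodes and rounds. $\square$

We work on this event from now on. When discussing one round, replace $v_a$ by $O_a^\top v_a$ and transform $C_a$, $A_a$, $B_a$, and $o$ accordingly. Equations (1)–(2) and Lemma A.1 are unchanged.

At an internal node we then have $\hat B_a^\top=C_a(\hat A_a^\otimes)^\top+O_*(s^2)$. If $u$ is not weak, it follows that $\hat C_au=C_au+O_*(s^2/\sigma(u))=C_au+O_*(s)$. Consequently, at every node,
$$M_a^*:=\hat C_a+C_aZ_a=C_a+O_*(s),\qquad M_a=C_a+(F_a-C_a)Z_a+O_*(s). \tag{B.1}$$

### B.2 Accuracy at Accepted Points

Put $e_a=\hat w_a-w_a$.

**Lemma B.2.** *Let $c_0$ be sufficiently large. In any round and for any $x$, suppose that all children of $a$ are accepted and that $|Z_a\hat y_a|\le\theta$. Then $a$ is accepted, and for all $d\preceq a$,*
$$|e_a|,\ |\hat g_a-g_a|\lesssim\theta,\qquad\|\Sigma_a\|,\ \|F_a\|,\ \|\hat U_a\|,\ \|\hat\Phi_{ad}\|\lesssim1.$$

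*Proof.* For a matrix $F$, let
$$\Omega_a(F)=(\hat C_a+FZ_a)S_a(\hat C_a+FZ_a)^\top+FF^\top .$$
Completing the square gives
$$\Omega_a(F)-\Omega_a(F_a)=(F-F_a)(I+Z_aS_aZ_a)(F-F_a)^\top.$$
Taking $F=C_a$, we obtain, in the semidefinite order,
$$M_aS_aM_a^\top+F_aF_a^\top\ \le\ M_a^*S_aM_a^{*\top}+C_aC_a^\top. \tag{B.2}$$

We use induction from the leaves. The hypothesis is only that every strict descendant $d$ of $a$ satisfies
$$\|\Sigma_d\|\le\theta^{-1/2},\qquad|e_d|\le\theta^{1/2}. \tag{B.3}$$
This hypothesis contains no unspecified constant, so the exponents below do not accumulate with depth.

Each $\hat V_c$ is an isometry. Thus (B.2) and (B.3) give $\|F_d\|\lesssim\theta^{-1/4}$ for all $d\preceq a$. By (B.1),
$$\hat g_d-g_d=C_d(\hat y_d-y_d)+(F_d-C_d)Z_d\hat y_d+O_*(s). \tag{B.4}$$
Since $|Z_d\hat y_d|\le\theta$, we get $|\hat g_d-g_d|\lesssim\theta^{1/2}$. For large $c_0$ this is less than $|g_d|/2$, so $\hat g_a\neq0$. On the ball of radius $|g_d|/2$ about $g_d$, the first two derivatives of $g/|g|$ are $O_*(1)$. In particular $\hat U_d=O_*(1)$, and for each child $c$ of $d$,
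$$\tilde T_c:=\hat U_dM_d^*\hat V_c=T_c+O_*(\theta^{1/2}).$$

Let $L_0\ge1$ bound all $\|\Phi\|$, and let $\delta$ bound all $\|\tilde T_c-T_c\|$. Expand a path product $\tilde\Phi$ of the matrices $\tilde T_c$ according to the positions of the perturbations. A term with $j$ perturbations has norm at most $L_0^{j+1}\delta^j$. By Lemma A.1(c),
$$\|\tilde\Phi\|\le L_0(1+L_0\delta)^N\le2L_0\lesssim1 .$$

From (5) and (B.2),
$$\Sigma_d\le\sum_c\tilde T_c\Sigma_c\tilde T_c^\top+\hat U_dC_dC_d^\top\hat U_d^\top+I.$$
Iterating down to the leaves bounds $\Sigma_d$ by at most $2N$ terms, each of size $O_*(1)$. Thus $\|\Sigma_d\|\lesssim1$ for all $d\preceq a$, and (B.2) now gives $\|F_d\|\lesssim1$.

By (B.3), $\hat y_d-y_d=\sum_cV_ce_c+O_*(\theta)$. Insert this and the improved bound on $F_d$ in (B.4). Taylor's theorem gives
$$e_d=\sum_cT_ce_c+O_*(\theta).$$
Iterating and using Lemma A.1(c) yields $|e_d|\lesssim\theta$ for all $d\preceq a$. Then (B.4) gives $|\hat g_a-g_a|\lesssim\theta$. For large $c_0$, these bounds imply (B.3) at $a$, which completes the induction.

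Finally, (5) gives $\Sigma_a\ge\hat T_c\Sigma_c\hat T_c^\top$ and $\Sigma_d\ge I$. Hence $\hat\Phi_{ad}\hat\Phi_{ad}^\top\le\Sigma_a$. $\square$

It follows that $|H_{ad}|\lesssim1$ and that each stack $t$ in Step 4 is $O_*(1)$. We fix $c_1$, independently of $c_0$, so that $|t|\le\Lambda^{c_1}$. Then $t_c^{(i)}=\Lambda^{-c_1}t$.

### B.3 An Expansion of the Rejection Statistic

**Lemma B.3.** *If $a$ is internal and all its children are accepted, then*
$$|Z_a\hat y_a|=\sum_{\text{internal }d\preceq a}\big([\,I,\,-C_d^\top]H_{ad}\big)\cdot Z_dy_d+O_*(s). \tag{B.5}$$

*Proof.* Recall that $\theta^2=s$. At a node $d$ whose children are accepted, Lemma B.2 gives
$$\hat y_d-y_d=\sum_c\hat V_ce_c+O_*(s).$$
If $d$ is itself accepted, we use (B.1) to write
$$\hat g_d-g_d=M_d(\hat y_d-y_d)+(F_d-C_d)Z_dy_d+O_*(s).$$
Unlike (B.4), this applies $Z_d$ to the true vector $y_d$. Expanding the normalization about $\hat g_d$ gives
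$$e_d=\sum_c\hat T_ce_c+\hat U_d(F_d-C_d)Z_dy_d+O_*(s).$$
Because $\|\hat\Phi\|\lesssim1$, iteration shows that for each child $c$ of $a$,
$$e_c=\sum_{d\preceq c}\hat\Phi_{cd}\hat U_d(F_d-C_d)Z_dy_d+O_*(s).$$
Substitute this in
$$|Z_a\hat y_a|=\psi_a\cdot\hat y_a=\psi_a\cdot Z_ay_a+\sum_c\psi_a^\top\hat V_ce_c+O_*(s).$$
Leaves do not appear in the resulting sum, because $Z_d=0$ there. $\square$

### B.4 A Round With Few Rejections

In the original coordinates, define
$$X_c^{(i)}=\sum_{x_c}t_c^{(i)}v_c^\top,\qquad\Delta_c^{(i)}=X_c^{(i)\top}X_c^{(i)},\qquad\Gamma_c^{(i)}=s^2I+\sum_{j<i}\Delta_c^{(j)}.$$
Call round $i$ *quiet* if $\Delta_c^{(i)}\le\Gamma_c^{(i)}$ at every node. This property is unaffected by rotations.

In a round that is not quiet, some $\det\Gamma_c$ at least doubles. These determinants never decrease and lie between $s^{2K}$ and $(R+1)^K$. The number of such rounds is therefore at most
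$$2NK\log_2\{(R+1)/s^2\}<R,$$
so a quiet round exists.

In round $i$ we have $\Gamma_c^{(i)}=s^2I+RA_c^\top A_c$ and $|A_cu_c|\le\sigma(u_c)+s^2$. Thus, in a quiet round, every block $f$ of the new test at $c$ satisfies
$$\Big|\sum_{x_c}f(x_c)\,\big(u_c\cdot v_c(x_c)\big)\Big|\lesssim\sigma(u_c)+s \tag{B.6}$$
for every basis vector $u_c$.

We need one more sampling event. For each block of kind (b), let
$$\mu(z)=\sum_{x_c}\big(H_{ad}(x_c,z)\otimes\hat w_c(x_c)\big)\,\big(u_c\cdot v_c(x_c)\big).$$
The functions $\omega$ and $\omega|\mu|$ are $O_*(1)$ and are determined before the $z_j$ are drawn. By Chebyshev's inequality, except with probability $O_*(s^8)$, their sample means are within $s$ of their expectations for all blocks and rounds. Assume this also.

**Lemma B.4.** *In a quiet round, the root is rejected with $P$-probability $O_*(\theta)$.*

*Proof.* Apply (B.6) to $f=\operatorname{sgn}(u_c\cdot\hat w_c)$. Using $v_c=|v_c|w_c$, $\sum|v_c|\le\tau^{-1/2}$, and $|e_c|\lesssim\theta$ at accepted points, we find
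$$\sum_{x_c}|v_c|\,|u_c\cdot\hat w_c|\lesssim\sigma(u_c)+\theta.$$
It follows that
$$\mathbb E|u_c\cdot\hat w_c|\lesssim\sigma(u_c)+\theta,\qquad\sum_{x_c\text{ accepted}}|u_c\cdot v_c|\lesssim\sigma(u_c)+\theta. \tag{B.7}$$

Fix internal nodes $d\preceq a$ and a weak vector $u$ at $d$. We claim that
$$\big|\mathbb E\{H_{ad}\,(u\cdot y_d)\}\big|\lesssim s. \tag{B.8}$$
Abbreviate $\sigma(u_c)$ to $\sigma_c$, and note that these numbers are at most 2. Choose the child $c$ of $d$ with the smallest $\sigma_c$. Let $c'$ run over the other children, and write $x_a=(x_c,z)$.

Lemma A.1(b) gives $\mathbb P(x_c\mid z)\,w_c=(o(z)\cdot w_c)\,v_c$. Therefore
$$\mathbb E\{H_{ad}\,(u_c\cdot w_c)\mid z\}=\sum_{x_c}H_{ad}(x_c,z)\,(o(z)\cdot w_c)\,(u_c\cdot v_c).$$
The vector $H_{ad}$ vanishes unless all children of $d$ are accepted. We may therefore replace $o\cdot w_c$ by $o\cdot\hat w_c+O_*(\theta)$. By (B.7), the conditional expectation is
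$$O_*\big(|\mu(z)|+\theta(\sigma_c+\theta)\big).$$
Whenever it is nonzero, the siblings of $c$ are accepted, and so $\prod_{c'}|u_{c'}\cdot w_{c'}|\lesssim\omega(z)$. Hence
$$\big|\mathbb E\{H_{ad}(u\cdot y_d)\}\big|\lesssim\mathbb E(\omega|\mu|)+\theta(\sigma_c+\theta)\,\mathbb E\omega. \tag{B.9}$$

There are at most two siblings, so Lemma A.1(b) and (B.7) give $\mathbb E\omega\lesssim\prod_{c'}(\sigma_{c'}+\theta)$. Since $\sigma_c\prod_{c'}\sigma_{c'}\le s$, the last term of (B.9) is $O_*(\theta(s+\theta))=O_*(s)$.

For the other term, let $\bar\omega$ be the sample mean of $\omega$. Cauchy–Schwarz and (B.6), applied to the block of kind (b), give
$$\mathbb E(\omega|\mu|)\le s+\bar\omega\Big(\sum_jp_j|\mu(z_j)|^2\Big)^{1/2}\lesssim s+\sigma_c\prod_{c'}(\sigma_{c'}+\theta).$$
If $\sigma_c\ge\theta$, then every $\sigma_{c'}\ge\theta$, and the last product is at most $4\sigma(u)\le4s$. If $\sigma_c<\theta$, expand the product. One term is $\sigma(u)\le s$, and each of the others is at most $2\sigma_c\theta\le2s$. This proves (B.8).

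Now write $Z_dy_d=\sum_{u\text{ weak}}(u\cdot y_d)u$ in (B.5). Taking expectations gives
$$\mathbb E\big\{|Z_a\hat y_a|;\ \text{all children of }a\text{ are accepted}\big\}\lesssim s.$$
By Markov's inequality, the probability that $a$ is rejected while its children are accepted is $O_*(s/\theta)=O_*(\theta)$. If the root is rejected, some such node exists. Sum over nodes. $\square$

### B.5 Completion of the Proof

Except with probability $O_*(s^8)$, all rejection frequencies used in the final selection are within $s$ of their expectations. By Lemma B.4, the selected filter then rejects with probability $O_*(\theta)$. On accepted records, (2), Lemma A.1(a), and Lemma B.2 give $\hat p(x)/P(x)=1+O_*(\theta)$. Hence $\sum_x|\hat p(x)-P(x)|\lesssim\theta$.

Choose $c_0$ larger than a sufficient multiple of the finitely many absolute exponents that have appeared, and add the smoothing error. Then, with probability at least $1-\epsilon$, the nonnegative function $\hat p$ is within $\epsilon$ in $L_1$ of the original law, which we again denote by $P$.

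It remains to produce a distribution with explicit conditionals. For each $i\le N$, replace all leaves after the $i$th by a fixed symbol. The result is again a latent tree model with twins and the same $\tau$. Running the algorithm with $\epsilon'=\epsilon/(2N)$ gives $\hat p_i\ge0$ within $\epsilon'$ of the law of $(x_1,\dots,x_i)$. All $N$ runs succeed with probability at least $1-\epsilon$.

Define $\hat P(x_i\mid x_{<i})$ by normalizing $\hat p_i(x_{<i},\cdot)$, using the uniform distribution if it vanishes. Then
$$P(x_{<i})\,\big\|\hat P(\cdot\mid x_{<i})-P(\cdot\mid x_{<i})\big\|_1\le2\big\|\hat p_i(x_{<i},\cdot)-P(x_{<i},\cdot)\big\|_1 .$$
Sum over $x_{<i}$, and replace the conditionals one at a time. This gives $\|\hat P-P\|_1\le2N\epsilon'=\epsilon$, which proves Theorem 2. $\square$

## APPENDIX C: PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* Let $q_k$ be the type probabilities at level $\ell$. Put $n=\lfloor n_\ell/2\rfloor$ and $f_k=G_k^{\otimes n}$, and define
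$$\mathsf S=\sum_kq_kf_k\otimes f_k,\qquad \mathsf D=\sum_{k\ne l}q_kq_lf_k\otimes f_l,\qquad \mathsf I=\Big(\sum_kq_kf_k\Big)^{\otimes2}.$$
Then $\mathsf D\le\mathsf I\le\mathsf S+\mathsf D$. Bounding a minimum by a geometric mean gives $\sum\min(\mathsf S,\mathsf D)\le K^3e^{-nh}$.

Both $\mathsf S$ and $\sum_kq_kf_k$ are laws of initial segments of a record. Theorem 1 with accuracy $\epsilon'$ therefore gives computable estimates for which $\rho=|\hat{\mathsf S}-\mathsf S|+|\hat{\mathsf I}-\mathsf I|$ sums to at most $3\epsilon'$.

Link two independent units if $\hat{\mathsf S}\ge\hat{\mathsf I}/4$ at the data from their first $n$ subunits. Where they are linked, $\mathsf D\le4\min(\mathsf S,\mathsf D)+4\rho$. Where they are not, $\mathsf S\le\min(\mathsf S,\mathsf D)+2\rho$. Pairs of equal type have subprobability law at most $\mathsf S$, and pairs of unequal type have subprobability law $\mathsf D$. The decision is thus wrong with probability at most $4K^3e^{-nh}+12\epsilon'$.

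Take $r=\lceil2K/\epsilon\rceil$ reference units from independent records, and assign each new unit to the first reference to which it is linked. No reference shares its type with probability $\sum_kq_k(1-q_k)^r\le K/r$. Therefore the unit is assigned to the first reference of its own type, except with probability at most
$$\epsilon'+K/r+r(4K^3e^{-nh}+12\epsilon').$$
With $\epsilon'=\epsilon^2/(100K)$, this is at most $\epsilon$. $\square$

*Proof of Corollary 2.* We use histogram approximation, as in Chan, Diakonikolas, Servedio, and Sun (2013). Empirical quantiles from polynomially many records divide the line into $m$ cells, each of marginal probability at most $3/m$, with probability at least $1-\epsilon/2$. To *flatten* a density, make it uniform within each bounded cell and give it a fixed shape within the two unbounded cells, keeping the cell masses.

A normal component with weight at least $\beta$ in the outcome law of an occurring type gives each cell mass at most $\kappa=3/(m\tau\beta)$. Standardize this component, assume $7\sqrt\kappa<1$, and choose $b$ with $e^{-b^2/2}=\kappa^{1/4}$. Its density exceeds $\sqrt\kappa/7$ on $[-b-1,b+1]$, so every cell meeting $[-b,b]$ has length at most $7\sqrt\kappa$. The standard normal density has total variation less than 1, so flattening these cells costs at most $7\sqrt\kappa$ in $L_1$. The other cells cost at most $4\kappa^{1/4}$.

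Each outcome law is therefore within $2L\beta+11\kappa^{1/4}$ of its flattening. Conditioning on all types shows that flattening every coordinate changes $P$ by at most $N$ times this amount. Polynomial choices of $1/\beta$ and $m$ make the change at most $\epsilon/2$. The cell labels follow a nested mixture exactly, with the same $K$ and $\tau$. Apply Theorem 1 to them with accuracy $\epsilon/2$, and spread the estimated masses within cells. $\square$
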